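# Robust Learning-Based Tracking of Lagrangian Systems with Outdated Uncertainty Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust learning-based inverse dynamics control sets a feedback gain equal to a learned bound on the acceleration error. This error depends on the commanded acceleration, so each update changes the quantity that it is meant to bound, however fast the learner runs. We ask when bounds that are correct only at the sampled points still ensure tracking. We assume that the feedback runs in continuous time with only the gain held, and that $M^{-1}\hat M$ has a positive definite symmetric part, where $M$ and $\hat M$ are the true and nominal inertias. For evenly spaced updates with a small period $T$, we prove a semi-global ultimate bound of order $\epsilon+\sqrt T$, where $\epsilon$ is the boundary layer width. The inertia error need not be small, and the order $\sqrt T$ is attained. If the update intervals may differ by a factor $J>1$, the guarantee persists when the real numerical range of $M^{-1}\hat M-I$ avoids $(1/J,J)$. For constant inertias this condition is also necessary: otherwise, correct and nearly tight bounds can sustain an error that does not vanish with $T$ and $\epsilon$. Limiting how fast the gain decreases restores the guarantee for arbitrary, sufficiently fast timing.

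## I. Introduction

Inverse dynamics control reduces a manipulator to double integrators perturbed by an uncertainty $\eta$. A robust outer loop rejects $\eta$ if its gain $\rho$ exceeds $\|\eta\|$ [2], [3]. Since a-priori bounds are conservative, Helwa, Heins, and Schoellig [1] proposed to learn the bound online with Gaussian processes (GPs) and to hold it between samples. Their proof assumes that sufficiently fast sampling keeps the held bound accurate [1, Assumption V.1].

However, $\eta$ depends on $\rho$. For one joint outside the boundary layer, with the robust term acting in the negative direction, $\eta=b-\alpha\rho$. Here $\alpha=\hat M/M-1$, and $b$ depends only on time and the state. A perfect learner therefore produces
$$\rho_{k+1}=|b-\alpha\rho_k|.$$
The sampling period does not appear in this recursion. For constant $b>0$ and $\alpha>1$, its fixed points are unstable. For $b<0$ and $\alpha\ge1$, no gain $\rho\geq0$ satisfies $\rho\ge|\eta|$ at all. This raises a question: *does a bound that is invalidated by its own use still ensure tracking?*

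In this paper, we show that the answer depends on the ratios of the update intervals. Throughout, the feedback is continuous in time and $M^{-1}\hat M$ has a positive definite symmetric part. With fast, evenly spaced updates, gains that are too low are offset by gains that are too high, and tracking is ensured even for large inertia errors. Uneven updates give the two unequal weights. For constant inertias, we determine exactly when this destroys the guarantee. For instance, take $\hat M=1.6M$, which satisfies the classical condition $\|M^{-1}\hat M-I\|<1$. Omitting every third update can then leave a permanent error at arbitrarily high sampling rates.

Section II discusses earlier work, and Section III states the problem. Section IV introduces balanced clocks, and Section V proves the guarantee and its converse. Section VI gives two analytical examples, and Section VII concludes.

*Notation and Basic Definitions:* We write $\|x\|$ for the Euclidean norm, $\|x\|_P=(x^TPx)^{1/2}$, and $s_+=\max(s,0)$. The left limit of $f$ at $t$ is $f(t^-)$. The *real numerical range* of a square matrix $\Delta$ is $\mathcal N(\Delta)=\{v^T\Delta v:v\in\mathbb R^N,\ \|v\|=1\}$. It is the interval between the extreme eigenvalues of $(\Delta+\Delta^T)/2$.

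## II. Related Work

The controller that we study is that of [1], whose robust term goes back to [2], [3]. Besides accuracy between samples, [1] assumes that $\eta$ stays bounded in closed loop, which it justifies when $\|M^{-1}\hat M-I\|<1$. It obtains an ultimate bound of order $\sqrt\epsilon$. Giacomuzzo et al. [4] add the GP mean to the control law. They also require the gain to dominate the residual uncertainty at all times, and their GP guarantee assumes a bounded trajectory.

Castañeda et al. [5] and Greeff et al. [6] treat input-dependent uncertainty by evaluating the GP bound at the candidate input inside a cone program. Stability then rests on the feasibility of the stability constraint. The closest timing analysis is that of Dai et al. [7], who allow held GP predictions and variable computation times. Their uncertainty depends only on the state, and timing enters their bound only through the longest computation time. We allow input dependence and outdated predictions together, and find that the longest interval no longer determines the outcome.

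Feeding back a past value of the uncertainty is the idea of time-delay control [8], [9]. That method cancels the signed vector and is usually analyzed under $\|M^{-1}\hat M-I\|<1$. Gains driven by the filtered equivalent control [10], [11] also depend on the controller's own output. Jitter is known to destabilize sampled-data loops [12], [13]. The failure found here persists as all intervals shrink to zero, and in this respect it resembles the sensitivity of neutral equations to their delays [14]. Our tools are classical: storage functions [15], Farkas' lemma, and averaging.

## III. Problem Statement

Consider the system and inner-loop controller
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,\qquad u=\hat C(q,\dot q)\dot q+\hat g(q)+\hat M(q)a,$$
where $q\in\mathbb R^N$, all coefficients are smooth, and $M,\hat M$ are positive definite. Then $\ddot q=a+\eta$, where
$$\eta=\Delta a+M^{-1}\big((\hat C-C)\dot q+\hat g-g\big),\qquad \Delta=G-I,\qquad G=M^{-1}\hat M .$$

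Let the smooth reference $q_d$ and its first three derivatives be bounded, and set $e=(q-q_d,\dot q-\dot q_d)$. Let
$$A=\begin{bmatrix}0&I\\-K_P&-K_D\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad A^TP+PA=-Q,$$
with $P$ and $Q$ positive definite. The outer loop of [1] is
$$a=\ddot q_d-[K_P\ \ K_D]e+r,\qquad r=-\rho(t)\frac{w}{\max(\|w\|,\epsilon)},\qquad w=B^TPe,$$
where $\epsilon>0$. Denoting by $b(t,e)$ the value of $\eta$ at $r=0$, we obtain
$$\dot e=Ae+B(r+\eta),\qquad \eta=b(t,e)+\Delta(q)r. \tag{1}$$

Our objectives are as follows.

- **(O1) Tracking:** Bound $e$ without assuming that $\rho(t)\ge\|\eta(t)\|$ between updates, or that $\eta$ is bounded.
- **(O2) Timing:** Determine which update schedules admit such a guarantee.
- **(O3) Repair:** Modify the gain so that uneven timing is harmless.
- **(O4) Accuracy:** Find the worst-case order of the error in the update period.

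## IV. Methodology

Our description of the learning loop has three parts.

***(i) The Clock:*** Updates occur at times $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $h_k:=t_{k+1}-t_k\le T$. On $[t_k,t_{k+1})$, the gain is a constant $\rho_k\ge0$. The clock has *jitter ratio at most $J$* if $T/J\le h_k\le T$ for all $k$.

***(ii) The Learner:*** Fix an integer $D\ge1$, a tolerance $\delta\ge0$, and a cap $\bar\rho\le\infty$. We call the gains *valid* if
$$\rho_{k+D}\ \ge\ \min\{\bar\rho,\ \|\eta(t_{k+1}^-)\|-\delta\},\qquad k\ge0. \tag{2}$$
Thus the learner is queried at the command in force just before the sample, and its answer is used $D-1$ updates later. The first $D$ gains are arbitrary, and no upper bound on the gains is imposed.

In [1], the gain is $\big(\sum_i(|\mu_i|+\beta_i^{1/2}\sigma_i)^2\big)^{1/2}$, capped at $\bar\rho$, where $\mu_i\pm\beta_i^{1/2}\sigma_i$ is the GP confidence interval for $\eta_i$. When computed in this causal way, it satisfies (2) with $D=1$ and $\delta=0$ whenever the intervals cover $\eta$ at the queried points. The norm of a measurement of $\ddot q-a$ with error at most $\delta$ also satisfies (2). Our results are deterministic and apply to every run on which (2) holds.

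***(iii) Balancing:*** Return to the one-joint recursion with constant $b$, and let $x_k=b/(1+\alpha)-\rho_k$ be the gain deficit. Without tolerance or cap, (2) gives $x_{k+D}+\alpha x_k\le0$. The plant responds to $\sum h_kx_k$. We therefore try to write this sum as a nonnegative combination of the quantities $x_{k+D}+\alpha x_k$, up to end terms.

Let $\mathcal I\subset(-1,\infty)$ be a compact interval. We call a clock *$\Lambda$-balanced on $\mathcal I$* if there are functions $\lambda_k:\mathcal I\to[0,\Lambda T]$, with Lipschitz constants at most $\Lambda T$, such that
$$\lambda_k(\alpha)+\alpha\lambda_{k+D}(\alpha)=h_k,\qquad k\ge0,\quad\alpha\in\mathcal I. \tag{3}$$

**Lemma IV.1.** *In each of the following cases, the clock is $\Lambda$-balanced on $\mathcal I$, with $\Lambda$ depending only on $\mathcal I$ and, in case 4, on $\pi$ and $D$.*

1. *$h_{k+D}=h_k$ for all $k$. This includes evenly spaced updates.*
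2. *$\mathcal I\subset(-1,0]$, and the clock is arbitrary.*
3. *The jitter ratio is at most $J$, where $J>1$ and $\mathcal I\cap(1/J,J)=\emptyset$.*
4. *$h_k=T\pi_k$ for an $n$-periodic pattern $\pi_k\in(0,1]$, and for each $\alpha\in\mathcal I$ the following system has a nonnegative solution:*
$$\lambda_k+\alpha\lambda_{k+D}=\pi_k,\qquad k\in\mathbb Z/n\mathbb Z. \tag{4}$$

*Proof.* In case 1, take $\lambda_k=h_k/(1+\alpha)$.

In case 2, and in case 3 with $\mathcal I\subset(-1,1/J]$, take
$$\lambda_k=\sum_{j\ge0}(-\alpha)^jh_{k+jD}.$$
Otherwise, in case 3 we have $\mathcal I\subset[J,\infty)$. Set $h_k=T$ for $k<0$, and take
$$\lambda_k=\sum_{j\ge1}(-1)^{j-1}\alpha^{-j}h_{k-jD}.$$
Both series solve (3). Their terms are either nonnegative, or alternate with nonincreasing moduli and a positive first term. Hence $\lambda_k\ge0$. The series and their derivatives converge geometrically, uniformly on $\mathcal I$, which gives $\Lambda$.

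In case 4, there is nothing to prove if $\mathcal I$ is a point. Otherwise, the matrix of (4) is the identity plus $\alpha$ times a permutation matrix, so it is invertible on $\mathcal I\setminus\{1\}$. The solution there is rational in $\alpha$. It is bounded, because it is nonnegative and its entries sum to $\sum\pi_k/(1+\alpha)$. It therefore extends smoothly to $\mathcal I$. Multiplying it by $T$ gives (3). ∎

## V. Theoretical Guarantees

Fix a bound $E>0$ on the initial error, and let $\Omega=\{e:\|e\|_P\le E+2\}$.

**Assumption V.1.** A compact interval $\mathcal I\subset(-1,\infty)$ contains $\mathcal N(\Delta(q))$ for all configurations $q$ that correspond to some $t\ge0$ and $e\in\Omega$.

This is the usual positivity condition on an uncertain input matrix: $G+G^T$ is uniformly positive definite. It is weaker than $\sup\|\Delta\|<1$. If $\hat M$ is any positive multiple of the identity, it holds for every plant, because $G$ is then positive definite and the configurations lie in a compact set.

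Define
$$\bar b=\sup_{t\ge0,\,e\in\Omega}\|b(t,e)\|,\qquad \gamma_0=\min\{1,1+\min\mathcal I\},\qquad R=\frac{\bar b}{\gamma_0},\qquad \nu=\frac{\lambda_{\min}(Q)}{4\lambda_{\max}(P)}.$$

**Theorem V.1.** *Suppose that Assumption V.1 holds, and fix $D$, $\Lambda$, and $\Gamma\ge0$. There exist $L,\omega_0>0$ with the following property. Let the gains be valid with $\bar\rho\in[R,\infty]$, and suppose that either*

*(a) the clock is $\Lambda$-balanced on $\mathcal I$, or*

*(b) $\rho_{k+1}\ge\rho_k-\Gamma T$ for all $k$.*

*If $\|e(0)\|_P\le E$ and $\omega:=\epsilon+\delta+\sqrt T\le\omega_0$, then the solution exists for all $t\geq0$, and*
$$\|e(t)\|_P\le\exp(-\nu t)\,\|e(0)\|_P+L\big(\epsilon+\delta+\sqrt T\big). \tag{5}$$

*Proof.* We construct a storage function for the gain deficits and add it to a modification of $V=e^TPe$. Steps 1–3 concern an interval $[t_k,t_{k+1}]$ on which $e\in\Omega$, and Step 4 shows that every interval has this property. We take $\omega\le1$. The letter $L$ denotes constants independent of the clock, the gains, $\bar\rho$, $\epsilon$, $\delta$, and $T$.

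*Step 1: The storage function.* Let $P_2=B^TPB$ and $z=\|w\|_{P_2^{-1}}$. Choose $\mu_\pm>0$ with $\mu_-z\le\|w\|\le\mu_+z$. Put $\theta=\epsilon/\mu_-$, and let $\chi$ be the indicator of $\{z>\theta\}$. On this set $\|w\|>\epsilon$, and we define
$$v=\frac w{\|w\|},\qquad \alpha=v^T\Delta v,\qquad \gamma=1+\alpha,\qquad p=v^Tb-\delta',\qquad \phi=(z-\theta)\frac{\|w\|}z,$$
where $\delta'=\delta+D\Gamma T\max_{s\in\mathcal I}|s|$. Off this set, $\phi$ and all products containing $\phi$ or $\chi$ are zero. Note that $\gamma\ge\gamma_0$ and $p\le\bar b=\gamma_0R$.

In case (a), put $\hat\alpha=\alpha$. In case (b), put $\hat\alpha=\min(\alpha,0)$, and use the multipliers and the constant $\Lambda$ that Lemma IV.1(2) provides on $[\gamma_0-1,0]$. We abbreviate $\lambda_j(\hat\alpha)$ by $\lambda_j$.

Split each gain as $\rho_j=\tilde\rho_j+o_j$, where $\tilde\rho_j=\min(\rho_j,R)$. Define the following functions of $(t,e)$:
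$$X_j=\phi\,(p-\gamma\tilde\rho_j),\qquad S_k=\sum_{j=k}^{k+D-1}\lambda_jX_j .$$

Each of $\gamma\phi$, $X_j$, and $S_k/T$ equals $\phi$ times a uniformly bounded, uniformly Lipschitz function of $(t,e,v)$. Moreover, $\phi$ is uniformly Lipschitz, $\phi\le\|w\|$, and $\|\partial v/\partial w\|\le1/\|w\|$. Hence these three functions are uniformly Lipschitz in $(t,e)$.

Along the solution, they vanish where $\chi=0$, so their derivatives vanish almost everywhere on that set. Elsewhere, $\|\dot e\|\le L(1+\rho_k)$. Consequently, each of them varies over $[t_k,t_{k+1}]$ by at most
$$L\ell_k,\qquad\text{where}\quad \ell_k=\int_{t_k}^{t_{k+1}}(1+\rho_k\chi)\,dt. \tag{6}$$

*Step 2: One sample.* Let $m_k=\min(h_ko_k,\Lambda T\bar b)$. We claim that, at time $t_{k+1}$,
$$\lambda_{k+D}\,(X_{k+D}+\hat\alpha X_k)\le\gamma\phi\,m_k. \tag{7}$$
We may assume that $\phi>0$. Then $v^T\eta(t_{k+1}^-)=v^Tb-\alpha\rho_k$, and (2) gives
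$$\rho_{k+D}\ge R\qquad\text{or}\qquad\rho_{k+D}\ge v^Tb-\delta-\alpha\rho_k. \tag{8}$$

First suppose that $\hat\alpha=\alpha$. Then $X_{k+D}+\alpha X_k=\gamma\phi Z$, where
$$Z=p-\alpha\tilde\rho_k-\tilde\rho_{k+D}.$$
If $\rho_{k+D}\ge R$, then $Z\le\max(p-R,\,p-\gamma R)\le0$. Otherwise, (8) gives $Z\le\alpha o_k$, which proves (7) for $\alpha\le0$. For $\alpha>0$, we also have $Z\le\bar b$, and (3) gives $\alpha\lambda_{k+D}\le h_k$. Thus $\lambda_{k+D}Z\le m_k$.

The remaining possibility is case (b) with $\alpha>0=\hat\alpha$. Substituting $\rho_k\le\rho_{k+D}+D\Gamma T$ into (8) gives $\gamma\tilde\rho_{k+D}\ge p$. Hence $X_{k+D}\le0$, and (7) holds again.

By (3) and (7), we have $h_kX_k-\gamma\phi m_k\le S_k-S_{k+1}$ at time $t_{k+1}$. We now use $o_k\ge m_k/h_k$, the bounds $h_k,m_k\le LT$, and (6), to obtain
$$\int_{t_k}^{t_{k+1}}(X_k-\gamma\phi\,o_k)\,dt\le S_k(t_k)-S_{k+1}(t_{k+1})+L_1T\ell_k \tag{9}$$
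for a constant $L_1$ of the same kind as $L$.

*Step 3: The Lyapunov function.* Put $\kappa=L_1/(\mu_-\gamma_0)$ and
$$U=V-z^2+(z-\theta)_+^2+2\kappa T(z-\theta)_+ .$$
Let $\psi=w^TP_2^{-1}B^TPAe/z$, with $\psi=0$ at $z=0$, so that $|\psi|\le L\|e\|$. From (1),
$$\dot V=-e^TQe+2w^T(r+\eta),\qquad \tfrac{d}{dt}z^2=2z\psi+2w^T(r+\eta).$$
Therefore, almost everywhere,
$$\dot U=-e^TQe+2\big(\kappa T\chi-\min(z,\theta)\big)\psi+2\Big(\phi+\kappa T\chi\frac{\|w\|}{z}\Big)(v^Tb-\gamma\rho_k).$$
Here $e^TQe\ge4\nu V$ and $\phi(v^Tb-\gamma\rho_k)=X_k-\gamma\phi o_k+\phi\delta'$. The terms containing $\psi$ or $\delta'$ total at most $L\omega\|e\|\le\nu V+L\omega^2$. Since $T\le\omega^2$, it follows that
$$\dot U\le-3\nu V+L\omega^2+2(X_k-\gamma\phi o_k)-2L_1T\rho_k\chi .$$

Set $Y_k=U(t_k)+2S_k(t_k)$. When we integrate this inequality and apply (9), the terms in $\rho_k\chi$ cancel, and
$$Y_{k+1}-Y_k\le-3\nu\int_{t_k}^{t_{k+1}}V\,dt+Lh_k\omega^2. \tag{10}$$
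Also, $|U-V|\le2(\theta+\kappa T)z$ and $|S_k|\le LT\|w\|$, so
$$|Y_k-V(t_k)|\le L\omega\|e(t_k)\|_P. \tag{11}$$

*Step 4: Induction.* Assumption V.1 gives $w^TGr\le0$. Hence, in $\Omega$ and for any gain,
$$\dot V\le2\|w\|\bar b\le L. \tag{12}$$
For small $\omega_0$, the bound $\|e(t_k)\|_P\le E+1$ therefore implies that the solution exists and stays in $\Omega$ until $t_{k+1}$.

On this interval, (11) and (12) give $V\ge V(t_{k+1})-LT\ge\frac56Y_{k+1}-L\omega^2$. Thus (10) becomes
$$(1+\tfrac52\nu h_k)\,Y_{k+1}\le Y_k+Lh_k\omega^2 .$$
For $\nu T\le0.1$, we have $1+\frac52\nu h_k\ge\exp(2\nu h_k)$. If $\|e(t_j)\|_P\le E+1$ for all $j\le k$, iteration yields
$$Y_{k+1}\le\exp(-2\nu t_{k+1})\,|Y_0|+L\omega^2.$$
Applying (11) on both sides and completing squares, we find
$$\|e(t_{k+1})\|_P\le\exp(-\nu t_{k+1})\,\|e(0)\|_P+L\omega .$$
For small $\omega_0$, the right side is at most $E+1$, which closes the induction. Between updates, (12) adds at most $L\sqrt T$ to the norm. This proves (5). ∎

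**Remark V.1.** By Lemma IV.1(1), the theorem covers the evenly sampled controller of [1], with any fixed latency and with no cap. No relation between $\epsilon$ and $T$ is required. Case (b) meets (O3): if the learner returns valid bounds $\hat\rho_k$, use
$$\rho_k=\max\{\hat\rho_k,\ \rho_{k-1}-\Gamma T\}.$$
This rule requires no knowledge of the plant.

We next show that balancing is necessary. Fix constant matrices $M,\hat M$ with $\mathcal N(\Delta)\subset(-1,\infty)$, a design $(K_P,K_D,Q)$, and $D$. Call a family of clocks *safe* if, for all smooth $C,g,\hat C,\hat g$, every reference, and every $E$, the conclusion of Theorem V.1 holds for all valid gains with $\bar\rho\ge R$, uniformly over the family.

**Theorem V.2.** *In this setting:*

1. *The clocks $h_k=T\pi_k$ with a fixed periodic pattern are safe if and only if (4) has a nonnegative solution for every $\alpha\in\mathcal N(\Delta)$.*
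2. *For $J>1$, the clocks with jitter ratio at most $J$ are safe if and only if $\mathcal N(\Delta)\cap(1/J,J)=\emptyset$.*
3. *The family of all clocks is safe if and only if $\Delta+\Delta^T$ is negative semidefinite.*

*If one of these conditions fails, the family contains the clocks of a periodic pattern with the following property, for some $c_0>0$. For every sufficiently small $c>0$, there are a constant load $g$ and periodic gains such that, for all sufficiently small $T$ and $\epsilon$, the loop has a periodic solution with*
$$0<\rho_{k+D}-\|\eta(t_{k+1}^-)\|<c\quad\text{for all }k,\qquad \|e(t)\|\ge c_0c\quad\text{for all }t. \tag{13}$$

*Proof.* Sufficiency follows from Lemma IV.1 and Theorem V.1. Since (13) contradicts (5) with $\delta=0$, it remains to construct the periodic solution.

Suppose that (4) has no nonnegative solution at $\alpha=v^T\Delta v$, where $\|v\|=1$. Farkas' lemma states that if $F\lambda=\pi$ has no solution $\lambda\ge0$, then some $x$ satisfies $F^Tx\ge0$ and $\pi^Tx<0$. Here this reads
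$$x_{k+D}+\alpha x_k\ge0\quad\text{for all }k,\qquad \sum_k\pi_kx_k<0.$$
Subtract from $x$ its $\pi$-weighted mean, which is negative, and rescale. Since $1+\alpha>0$, we obtain a periodic sequence $y$ with
$$\sum_k\pi_ky_k=0,\qquad y_{k+D}+\alpha y_k\ge2\quad\text{for all }k. \tag{14}$$

Write $B^TP=[P_1\ \ P_2]$. The upper left block of the Lyapunov equation shows that $P_1^TK_P+K_P^TP_1$ is positive definite. In particular, $P_1$ and $K_P$ are invertible. For small $\zeta>0$, let $q^*$ be the positive multiple of $P_1^{-1}v$ with $\|K_Pq^*\|=\zeta$. Choose
$$q_d=0,\qquad C=\hat C=0,\qquad \hat g=0,\qquad g=-\hat M(v+K_Pq^*),\qquad \rho_k=1+\zeta y_k .$$
For $\epsilon<\|P_1q^*\|/2$, the loop near $e^*=(q^*,0)$ is
$$\ddot q=G\Big(v-K_P(q-q^*)-K_D\dot q-\rho_k\frac{w}{\|w\|}\Big). \tag{15}$$

At $e^*$, we have $w/\|w\|=v$, and the gain $\rho_k$ produces $\eta=v+K_Pq^*-\zeta y_k\Delta v$. Hence
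$$\rho_{k+D}-\|\eta\|=\zeta(y_{k+D}+\alpha y_k)-v^TK_Pq^*+O(\zeta^2).$$
By (14), this lies in $[\zeta/2,L_2\zeta]$ for a constant $L_2$ and all small $\zeta$. Take $\zeta=c/(2L_2)$. Then (13) holds along any solution that stays close enough to $e^*$.

Let $f$ be the first-order vector field of (15) with gain $1$, so that $f(e^*)=0$. Its Jacobian at $e^*$ is invertible if and only if
$$K_P+\|P_1q^*\|^{-1}(I-vv^T)P_1$$
is invertible. This is so, because multiplying on the left by $P_1^T$ gives a matrix with a positive definite symmetric part.

Let $\Phi_T$ be the flow of (15) over one period of the clock. The map $(\Phi_T(e)-e)/T$ extends smoothly to $T=0$. Since (15) is affine in the gain, (14) shows that its value there is $(\sum\pi_k)f(e)$. The implicit function theorem gives a fixed point $e^*+O(T)$ of $\Phi_T$. The resulting periodic solution stays within $O(T)$ of $e^*$ and does not depend on $\epsilon$. This proves part 1.

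For part 2, take $\alpha\in\mathcal N(\Delta)\cap(1/J,J)$, and let the pattern consist of $D$ entries $1$ followed by $D$ entries $1/J$. A nonnegative solution of (4) would satisfy
$$1=\lambda_0+\alpha\lambda_D\le\max(\alpha,\alpha^{-1})(\lambda_D+\alpha\lambda_0)=\frac{\max(\alpha,\alpha^{-1})}{J}<1,$$
which is impossible. The construction above therefore applies. Part 3 follows because every $\alpha>0$ lies in $(1/J,J)$ for large $J$. ∎

**Remark V.2.** For $\hat M=sM$, the unsafe values are exactly
$$1+1/J<s<1+J.$$
Underestimating the inertia is safe for all timing. A moderate overestimate can be unsafe, while a sufficiently large one is safe again. In particular, $\|\Delta\|<1$ is neither necessary nor sufficient under jitter.

## VI. Analytical Examples

Both examples use $q_d=0$, $C=\hat C=0$, $\hat g=0$, $D=1$, $\delta=0$, $\bar\rho=\infty$, and
$$K_P=I,\qquad K_D=2I,\qquad P=\begin{bmatrix}2H&H\\H&H\end{bmatrix},\qquad Q=\begin{bmatrix}2H&H\\H&2H\end{bmatrix},$$
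with $H$ positive definite. Thus $w=H(q+\dot q)$.

### A. The Square Root Is Attained

Let $\iota=(1,0)^T$ and
$$M=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \hat M=\begin{bmatrix}2&2\\2&3\end{bmatrix},\qquad H=\begin{bmatrix}65&-8\\-8&1\end{bmatrix},\qquad g=-2\hat M\iota .$$
Then $G=\begin{bmatrix}2&1\\0&1\end{bmatrix}$, and Assumption V.1 holds.

**Theorem VI.1.** *For this system, let $h_k=T$ be sufficiently small and let $\epsilon\le\sqrt T$. There are valid gains, at most $3$, and a periodic solution with $\|q(t)\|\ge16\sqrt T$ for all $t$.*

*Proof.* Outside the boundary layer, with $v=w/\|w\|$,
$$a=-q-2\dot q-\rho v,\qquad \ddot q=G(2\iota+a),\qquad \eta=(4+a_1+a_2)\iota .$$
Put $\zeta=2\sqrt T$, and rescale by $t=Ts$, $q=\zeta x$, and $w=(\zeta y_1,\zeta^2y_2)$. Let $\rho=3+\zeta\xi$ for $s\in[0,1)$ and $\rho=1+\zeta\xi$ for $s\in[1,2)$. Fix $y_1(0)=1$. The four scalar unknowns are $x(0)\in\mathbb R^2$, $y_2(0)$, and $\xi$.

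On each interval, the rescaled equations are smooth at $\zeta=0$. We have
$$v=(1,\zeta y_2/y_1)+O(\zeta^2),\qquad \dot q=\zeta\big(H^{-1}(y_1,\zeta y_2)^T-x\big),\qquad \dot w=\mp2H\iota+O(\zeta),$$
with the upper sign on the first interval. Thus, at $\zeta=0$, the variables $x$ and $y_1$ are constant and $dy_2/ds=\pm4$. The mean of $y_2$ on each interval is then $y_2(0)+2$.

The solution is $2T$-periodic exactly when $\dot q$ and $2\iota-q-\rho v$ have zero mean. Both means vanish at $\zeta=0$, so their quotients by $\zeta$ are smooth. At $\zeta=0$, the resulting equations are
$$x=H^{-1}\iota=(1,8),\qquad x_1+\xi=0,\qquad x_2+2\big(y_2(0)+2\big)=0 .$$
This linear system is nonsingular, with $\xi=-1$ and $y_2(0)=-6$. The implicit function theorem gives a periodic solution for all small $\zeta$.

Along this solution, $\dot q=O(\zeta^2)$, so
$$\|\eta\|=|4-9\zeta-\rho(1+\zeta y_2)|+O(\zeta^2).$$
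Up to $O(\zeta^2)$, the samples at $T^-$ and $2T^-$ are $1-2\zeta$ and $3-2\zeta$. The gains that follow them are $1-\zeta$ and $3-\zeta$, so (2) holds. Finally, $\|w\|=\zeta+O(\zeta^2)>\epsilon$ and $\|q\|=2\sqrt{65T}+O(T)$. ∎

Hence $\sqrt T$ in (5) cannot be replaced by a smaller order, which settles (O4).

### B. Extra Exact Updates Can Destroy Tracking

The gains in Theorem V.2 slightly overestimate the uncertainty, and the theorem exhibits only one orbit. We now show failure on an open set of initial states with an exact learner, $\rho_{k+1}=|\eta(t_{k+1}^-)|$. Let $N=1$, $M=H=1$, $\hat M=2.2$, $g=-1$, and $\rho_0=0$.

**Theorem VI.2.** *For this system, let $q(0)\in[0,\frac12]$ and $w(0)\in[\frac1{12},\frac13]$, and let $\tau$ and $\epsilon$ be sufficiently small. With updates at the times $3j\tau$,*
$$\limsup_{t\to\infty}|q(t)|\le L(\epsilon+\sqrt\tau).$$
*If further updates are added at the times $(3j+2)\tau$, then*
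$$\liminf_{t\to\infty}q(t)\ge0.08 .$$

*Proof.* The first claim follows from Theorem V.1. For the second, while $w>\epsilon$,
$$\dot q=w-q,\qquad \dot w=-w+b-2.2\rho,\qquad \eta=b-1.2\rho,\qquad b=1-2.4w+1.2q .$$
In the stated rectangle, $b\ge0.2$. Define the relative deficit $x_k=1-2.2\rho_k/b(t_k)$, so that $x_0=1$.

Suppose that $k$ is even, the state at $t_k$ lies in the rectangle, and $x_k\in[\frac12,1]$. Over the next two intervals the gains are bounded, and the state moves by $O(\tau)$. The learner therefore gives
$$x_{k+1}=-1.2x_k+O(\tau),\qquad x_{k+2}=1-|1-1.44x_k|+O(\tau)\ge0.56-O(\tau).$$
Also $x_{k+2}\le1$, since gains are nonnegative. Thus $x_{k+2}\in[\frac12,1]$.

The two intervals have lengths $2\tau$ and $\tau$, so the increment of $(q,w)$ over them is
$$3\tau\big(w-q,\ -w+\tfrac4{15}x_kb\big)+O(\tau^2).$$
The leading term points strictly inward on every side of the rectangle, uniformly in $x_k$:

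- On $w=\frac1{12}$, we have $b\ge0.8$, so $\frac4{15}x_kb>0.1$.
- On $w=\frac13$, we have $b\le0.8$, so $\frac4{15}x_kb<0.22$.
- On $q=0$ we have $w-q\ge\frac1{12}$, and on $q=\frac12$ we have $w-q\le-\frac16$.

For small $\tau$, induction keeps the state in the rectangle at all even updates. Hence $w\ge\frac1{12}-O(\tau)\ge0.08>\epsilon$ at all times, and $\dot q=w-q$ gives the claim. ∎

On this uneven clock, delaying every bound by one more update restores (5). Indeed, we then have $D=2$ and $h_{k+2}=h_k$, so Lemma IV.1(1) applies.

## VII. Conclusions

Under a positivity condition on $M^{-1}\hat M$, a learned robust gain need not bound the uncertainty while it is applied. Correctness at the sampled points suffices on a fast balanced clock, and on any fast clock if the decrease of the gain is limited. For constant inertias, we have characterized the safe periodic patterns and jitter ratios exactly, and we have shown that the error order $\sqrt T$ is attained. The analysis does not cover sampling of the feedback itself, actuator limits, or necessity for configuration-dependent inertia.

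## References

[1] M. K. Helwa, A. Heins, and A. P. Schoellig, "Provably robust learning-based approach for high-accuracy tracking control of Lagrangian systems," *IEEE Robot. Autom. Lett.*, vol. 4, no. 2, 2019. Numbering follows arXiv:1804.01031.

[2] M. W. Spong, S. Hutchinson, and M. Vidyasagar, *Robot Modeling and Control*. Wiley, 2006.

[3] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[4] G. Giacomuzzo, M. Abdelwahab, M. Calì, A. Dalla Libera, and R. Carli, "A robust controller based on Gaussian processes for robotic manipulators with unknown uncertainty," arXiv:2507.11170, 2025.

[5] F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath, "Gaussian process-based min-norm stabilizing controller for control-affine systems with uncertain input effects and dynamics," arXiv:2011.07183, 2020.

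[6] M. Greeff, A. W. Hall, and A. P. Schoellig, "Learning a stability filter for uncertain differentially flat systems using Gaussian processes," *IEEE Conf. Decision and Control*, 2021.

[7] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," arXiv:2305.08169, 2023.

[8] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

[9] J. Baek, M. Jin, and S. Han, "A new adaptive sliding-mode control scheme for application to robot manipulators," *IEEE Trans. Ind. Electron.*, vol. 63, no. 6, 2016.

[10] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method," *Automatica*, vol. 49, 2013.

[11] C. Edwards and Y. B. Shtessel, "Adaptive continuous higher order sliding mode control," *Automatica*, vol. 65, 2016.

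[12] L. Hetel et al., "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, 2017.

[13] D. Schwarzmann and J. Lunze, "Robust control design for LTI systems with sampling-time jitter," arXiv:2611.17046, 2026.

[14] J. K. Hale and S. M. Verduyn Lunel, "Strong stabilization of neutral functional differential equations," *IMA J. Math. Control Inform.*, vol. 19, 2002.

[15] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.
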